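\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\rR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{proposition}{Proposition}

\title{Global convergence of singular value log-thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to complete a matrix of rank $K$ is to fill in the missing entries from the current estimate, threshold all but $K$ singular values, and repeat. Malioutov and Aravkin proposed log-thresholding for this step and left its convergence open. We prove that it recovers an incoherent matrix from \emph{every} starting point, with no resampling, trimming or knowledge of the incoherence. For a fixed rank and a fixed fraction of observed entries, recovery holds in large dimensions for \emph{every} condition number. In the same setting hard thresholding, which is the classical EM algorithm, can fail even when started at zero, and so can the SCAD and MCP rules. The proof constructs a global Lyapunov function, using the fact that logarithmic shrinkage charges each row and column for its leverage. For an $N\times N$ matrix of bounded rank, coherence and condition number, $N^{11/6}$ entries suffice up to a logarithm. We also show that convergence from every start requires order $N^{3/2}$ entries.
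\end{abstract}

\section{Introduction}

Matrix completion asks for a matrix $M\in\rR^{N\times N}$ of rank $K$, given its entries on a set $\Omega$. Let $\cP_\Omega$ keep the entries in $\Omega$ and set the others to zero. One of the oldest algorithms for the problem is
\begin{equation}
\label{eqn:iter}
Z^{n}=X^{n}+\cP_\Omega(M-X^{n}),\qquad X^{n+1}=\mathcal T(Z^{n}),
\end{equation}
where $\mathcal T$ removes all but $K$ singular values. With plain truncation this is the EM algorithm for principal components with missing data \cite{srebro}, a form of Hard-Impute \cite{softimpute}. The iteration is non-convex, and sampling gives little control over matrices that concentrate on a few rows or columns. An iterate can spend one of its $K$ components on a single row, or hide huge values in the unobserved entries.

Malioutov and Aravkin \cite{ilt} derived a closed-form thresholding rule from the log penalty that underlies re-weighted $\ell_1$ and nuclear norm methods \cite{fazel,cwb}. They ran (\ref{eqn:iter}) with this rule, setting the threshold at the $(K+1)$-st singular value, and observed faster recovery than with soft or hard thresholding. They deferred the analysis. A descent argument for the penalized objective does not apply, since the penalty changes at every step.

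In this paper, we prove that singular value log-thresholding (SVLT) converges to $M$ from every starting point, and we bound the number of iterations. In particular it has no other fixed points, not even unstable ones, and no cycles or divergent trajectories. For fixed rank, the sampling rate can be chosen independently of the condition number. We then show that every rule which leaves large singular values unchanged can fail under the same hypotheses. Our sampling rate is a power of $N$, far above the order-optimal rate known for nuclear norm minimization \cite{hariri,yan}. We prove that a polynomial gap cannot be avoided in a guarantee that covers all starting points.

The closest earlier results are of three kinds. First, Liu and Barber \cite{liubarber} analyze top-$K$ thresholding of vectors and matrices, and their reciprocal thresholding is the rule below with $\delta=0$. Their guarantees assume restricted strong convexity over all low-rank matrices, which fails in matrix completion. Related shrinkage rules are used for imputation in \cite{josse,cho}, and \cite{msw} studies convergence to stationary points for fixed non-convex penalties. Second, exact recovery is known for non-convex methods started at a prescribed point. The sample size in \cite{dingchen,mwcc} is polynomial in the condition number, and \cite{jain} removes this dependence by working in stages with fresh samples. Third, \cite{glm,gjz} exclude spurious local minima of a factored objective. They add a regularizer tuned to the incoherence and scale of $M$, their sample size is again polynomial in the condition number, and saddle points remain. For well-conditioned matrices the last two groups need fewer samples than we do. We know of no earlier rank-$K$ thresholding iteration that provably completes $M$ from all starting points.

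\section{Imputation as iterative thresholding}

We first fix notation. Write $\|\cdot\|$ for the spectral or Euclidean norm, and $X_i$ for the $i$-th row of $X$. Let $M=U\Sigma V^T$ have singular values $\sigma_1\ge\dots\ge\sigma_K>0$ and condition number $\kappa=\sigma_1/\sigma_K$. It is $\mu$-incoherent if
\[
\|U_i\|^2,\ \|V_i\|^2\le a\triangleq \mu K/N\qquad\text{for all } i .
\]
Each entry belongs to $\Omega$ independently with probability $p$.

Consider one step $X\mapsto X^+$ of (\ref{eqn:iter}). Take any singular value decomposition $Z=\sum_k z_ku_kv_k^T$ with $z_1\ge z_2\ge\cdots$, and put $\tau=z_{K+1}$. A top-$K$ rule returns
\[
X^+=\sum_{k\le K}x_ku_kv_k^T,\qquad x_k=z_k-s_k,\quad 0\le s_k\le\tau .
\]
Hard thresholding has $s_k=0$ and soft thresholding has $s_k=\tau$. After one step the rank is at most $K$, so we assume this of $X^0$ as well. We write
\[
E=X-M,\qquad G=-\cP_\Omega E,\qquad g=\|G\|,\qquad S=Z-X^+,
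\]
and mark the quantities at $X^+$ with a plus. Since $Z=X+G$ agrees with $M$ on $\Omega$,
\begin{equation}
\label{eqn:basic}
\|S\|\le\tau\le g,\qquad G^+=\cP_\Omega S .
\end{equation}

\section{Singular value log-thresholding}

The operator of \cite{ilt} comes from the penalty $\lambda\log(\delta+|x|)$ and has threshold $\sqrt{2\lambda}-\delta$. Choosing $\lambda$ so that the threshold equals $\tau$ gives
\begin{equation}
\label{eqn:log}
x_k=\cL(z_k)=\tfrac12\Big(z_k-\delta+\sqrt{(z_k+\delta)^2-(\tau+\delta)^2}\Big).
\end{equation}
For $M$ to be a fixed point, $\delta$ must vanish with $\tau$. We allow any $\delta\in[0,\tau/2]$, chosen afresh at each step. With $\delta=0$ the only parameter of the algorithm is $K$.

From (\ref{eqn:log}) we get $(x_k+\delta)s_k=(\tau+\delta)^2/4$ and $0\le s_k\le(\tau+\delta)/2$. Hence $x_ks_k$ lies between $(\tau^2-\delta^2)/4$ and $(\tau+\delta)^2/4$, and
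\begin{equation}
\label{eqn:rule}
\tau^2/8\le x_ks_k\le\tau^2\qquad(k\le K).
\end{equation}
This is the only property of the rule that we use. To see its effect, let $\ell_i=\sum_{k\le K}u_k(i)^2$ be the leverage of row $i$, and set $\Lambda=X^+S^T=\sum_{k\le K}x_ks_ku_ku_k^T$. Then
\begin{equation}
\label{eqn:lev}
0\preceq\Lambda\preceq\tau^2I,\qquad \langle X^+_i,S_i\rangle=\Lambda_{ii}\ge\tau^2\ell_i/8 .
\end{equation}
Thresholding therefore lowers the squared norm of row $i$ by at least $\tau^2\ell_i/4$, however large the singular values are. This removes components that concentrate on a few rows or columns.

\subsection{Convergence from every starting point}

Our main result is proved in Section \ref{S:proof}.

\begin{proposition}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $M$ be $\mu$-incoherent of rank $K$, let $\Theta=\min\{\kappa,p^{-K}\}$, and suppose that
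\begin{equation}
\label{eqn:sample}
Np^6\ge C\mu K^7\Theta^2\log^2N .
\end{equation}
Then with probability at least $1-N^{-3}$, SVLT converges to $M$ from every starting point $X^0$. More precisely, for every $\epsilon\in(0,1)$ we have $\|X^n-M\|\le\epsilon\sigma_K$ whenever
\begin{equation}
\label{eqn:time}
n\ge \frac{CK^5\log^2N}{p^6}\left(\frac{\|X^0-M\|^2}{\sigma_K^2}+\log\frac N\epsilon\right).
\end{equation}
The same holds for every top-$K$ rule satisfying (\ref{eqn:rule}).
\end{proposition}

The starting point may be coherent, arbitrarily large, and chosen after seeing $\Omega$. If $K$ and $\mu$ are bounded, $Np^{2K+6}\gtrsim\log^2N$ suffices for every condition number, which then affects only the running time. If $\kappa$ is also bounded, $p\gtrsim N^{-1/6}\log^{1/3}N$ suffices.

\section{Where thresholding fails}

Call a top-$K$ rule \emph{flat} if there is a constant $\gamma\ge1$ such that $s_k=0$ whenever $z_k>\gamma\tau$. Hard thresholding, SCAD and MCP are flat. The next statement separates them from log-thresholding.

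\begin{proposition}
\label{thm:hard}
Fix $p\in(0,1)$ and a flat rule. The following hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(i)] For $M=\one\one^T$ and $K=1$, there is a non-empty relatively open set of rank-one starting points from which the iterates stay bounded away from $M$.
\item[(ii)] For a deterministic $M$ of rank $K=2$, with $\mu=O(1)$ and $\kappa=O(\sqrt N)$, the iterates from $X^0=0$ satisfy $\|X^n-M\|\ge\sigma_2$ for all $n$.
\end{enumerate}
\end{proposition}

Proposition \ref{thm:main} applies to both examples. We do not claim a corresponding failure for soft thresholding. Log-thresholding itself has a limit when the sampling is sparse.

\begin{proposition}
\label{thm:sparse}
There are absolute constants $c,C>0$ such that, if $C\log N/N\le p\le c/\sqrt N$, then with probability tending to one SVLT with $\delta=0$, $K=1$ and $M=\one\one^T$ has a fixed point other than $M$.
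\end{proposition}

Thus the exponent of $p$ in (\ref{eqn:sample}) cannot be lowered below $2$. We do not know its best value in $[2,6]$. Both propositions are proved in Section \ref{S:examples}.

\section{Convergence of SVLT}
\label{S:proof}

We now prove Proposition \ref{thm:main}. Let $W=\one_\Omega-p\one\one^T$, where $\one_\Omega$ is the indicator matrix of $\Omega$. Let $U_\Gamma$ denote the rows of $U$ indexed by $\Gamma$. Put $k_0=1$ if $\Theta=\kappa$, and $k_0=2K$ otherwise. We need two properties of $\Omega$.
\begin{enumerate}
\item[(A)] For all $k$, every submatrix of $W$ with at most $k$ rows and $k$ columns has norm at most $C_0\sqrt{k\log N}$, where $C_0\ge1$ is absolute.
\item[(B)] If $J$ is a set of at most $k_0$ columns and $\Gamma$ is the set of rows observed in all of them, then $U_\Gamma^TU_\Gamma\succeq\frac12p^{|J|}I$. The same holds for $V$ with rows and columns exchanged.
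\end{enumerate}
For (A), Hoeffding's inequality on a pair of $\frac14$-nets shows that a given $k\times k$ submatrix has norm above $2t$ with probability at most $9^{2k}e^{-2t^2}$. There are at most $N^{2k}$ such submatrices. For (B), the matrix Chernoff bound \cite{tropp} gives failure probability at most $K\exp(-p^{|J|}/8a)$ for a given $J$, and (\ref{eqn:sample}) makes $p^{k_0}/a$ a large multiple of $k_0\log N$. By union bounds, both properties hold with probability at least $1-N^{-3}$. The rest of the proof is deterministic.

Define
\[
L=12C_0\sqrt{2K\log N},\qquad m=\frac{8KL^2}{p^2},\qquad \theta=\frac{p^3}{52KL^2},\qquad \omega=\frac{\theta}{96K},
\]
\[
B_0=200\sqrt{m/p},\qquad B=\sqrt K\,\Theta B_0 .
\]
For large $C$, condition (\ref{eqn:sample}) gives the first of the following inequalities, which implies the other two:
\begin{equation}
\label{eqn:small}
152\,aB^2\le\omega,\qquad ma\le\frac{p}{4\Theta^2},\qquad \sqrt a\le\frac p4 .
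\end{equation}

\subsection{What the samples say about an arbitrary iterate}

Let $H(E)$ be the largest Euclidean norm of a row or column of $E$.

\begin{proposition}
\label{thm:noise}
Every $E$ of rank at most $2K$ satisfies $\|\cP_\Omega E-pE\|\le L\,H(E)$.
\end{proposition}
{\it Proof:}
For non-zero vectors $f,h$, let $k$ be the ceiling of $\max\{\|f\|_1^2/\|f\|^2,\|h\|_1^2/\|h\|^2\}$. As is usual in sparse recovery, sort the entries of $f$ by magnitude and split them into blocks of size $k$. The block norms sum to at most $\|f\|+\|f\|_1/\sqrt k\le2\|f\|$. Doing the same for $h$ and using (A),
\[
|f^TWh|\le4C_0\sqrt{k\log N}\,\|f\|\|h\|\le6C_0\sqrt{\log N}\,\big(\|f\|_1\|h\|+\|f\|\|h\|_1\big).
\]
Let $E=\sum_{k\le2K}d_kb_kc_k^T$ be a singular value decomposition, and let $x,y$ be unit vectors. The entrywise products $f_k=x\circ b_k$ and $h_k=y\circ c_k$ have $\ell_1$-norm at most one, and
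\[
x^T(\cP_\Omega E-pE)y=\sum_kd_kf_k^TWh_k .
\]
Moreover $\sum_kd_k^2\|f_k\|^2=\sum_ix_i^2\|E_i\|^2\le H(E)^2$, and likewise for $h_k$. The Cauchy--Schwarz inequality finishes the proof. $\square$

Next we show that a small residual forces a small error outside a few rows and columns. Completion up to a few rows and columns, without incoherence, also appears in \cite{kelner}. Our argument uses a capped form of Sinkhorn scaling.

\begin{proposition}
\label{thm:cap}
If $E$ has rank at most $2K$ and $g=\|\cP_\Omega E\|$, there are sets $I,J$ of size at most $m$ such that $\|E_{I^c,J^c}\|\le2g/p$.
\end{proposition}
{\it Proof:}
Take $g'>g$ and $t=g'/L$. The function
\[
\sum_{i,j}E_{ij}^2e^{-\alpha_i-\beta_j}+t^2\Big(\sum_i\alpha_i+\sum_j\beta_j\Big)
\]
attains its minimum over $\alpha,\beta\ge0$. At a minimizer put $E'_{ij}=E_{ij}e^{-(\alpha_i+\beta_j)/2}$, $I=\{i:\alpha_i>0\}$ and $J=\{j:\beta_j>0\}$. The optimality conditions say that $H(E')\le t$, and that the rows in $I$ and the columns in $J$ have norm exactly $t$.

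The scaling preserves rank and commutes with $\cP_\Omega$, so $\|\cP_\Omega E'\|\le g$. Proposition \ref{thm:noise} gives $p\|E'\|\le g+Lt\le2g'$. Hence
\[
|I|\,t^2\le\|E'\|_F^2\le 8Kg'^2/p^2 .
\]
This gives $|I|\le m$, and in the same way $|J|\le m$. On $I^c\times J^c$ we have $E=E'$. Let $g'\downarrow g$ along a sequence on which $I,J$ are constant. $\square$

We can now compare $M$ with any matrix of rank at most $K$, coherent or not.

\begin{proposition}
\label{thm:ident}
Let $X$ have rank at most $K$.
\begin{enumerate}
\item[(i)] If $g\le\sigma_K/B_0$, then $\|E\|\le B_0g$.
\item[(ii)] There are $A,R\in\rR^{K\times N}$ with $M=U(AX+R)$, $\|A\|\le B$ and $\|R\|\le Bg$. The same holds for $M^T$, $V$ and $X^T$.
\end{enumerate}
\end{proposition}
{\it Proof:}
Take $I,J$ from Proposition \ref{thm:cap}. In this proof a subscript $1$ denotes the rows outside $I$ or the columns outside $J$, and a dot denotes all indices. Thus $\|E_{11}\|\le2g/p$ and $M_{11}=U_1\Sigma V_1^T$. By (\ref{eqn:small}), $U_1^TU_1$ and $V_1^TV_1$ are at least $\frac34I$.

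(i) Set $P=UU_1^\dagger$ and $P'=(VV_1^\dagger)^T$. Both have norm at most $2$, and $PM_{1\cdot}=M_{\cdot1}P'=M$. We have
\[
X_{11}(V_1^\dagger)^T\Sigma^{-1}=U_1+F,\qquad \|F\|\le\frac{4g}{p\sigma_K}\le\frac{\sqrt p}4 .
\]
Fix a column $j$, and let $\Gamma$ be its observed rows outside $I$. By (B) and (\ref{eqn:small}), the smallest singular value of $U_\Gamma$ is at least $\sqrt p/2$. That of $(U_1+F)_\Gamma$ is therefore at least $\sqrt p/4$. It follows that $X_{11}$ has rank $K$ and that $U_1+F$ spans the column space of $X_{1\cdot}$. Every $w$ in this space satisfies $\|w\|\le5\|w_\Gamma\|/\sqrt p$.

Apply this to column $j$ of $X_{1\cdot}-X_{11}P'=E_{1\cdot}-E_{11}P'$. Column $j$ of $E$ has norm at most $g$ on $\Gamma$, and column $j$ of $E_{11}P'$ has norm at most $4g\sqrt a/p\le g$. So every column of $E_{1\cdot}$ has norm at most $11g/\sqrt p$, and
\[
\|E_{1\cdot}\|\le 2g/p+11g\sqrt{m/p}\le\eta\triangleq13g\sqrt{m/p}.
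\]
By symmetry $\|E_{\cdot1}\|\le\eta$. Since $X_{11}$ has the same rank as $X$, we have $X=X_{\cdot1}X_{11}^\dagger X_{1\cdot}$. Expanding $(X_{\cdot1}-PX_{11})X_{11}^\dagger(X_{1\cdot}-X_{11}P')$ and cancelling the terms in $M$ gives
\[
E=E_{\cdot1}P'+PE_{1\cdot}-PE_{11}P'+(E_{\cdot1}-PE_{11})X_{11}^\dagger(E_{1\cdot}-E_{11}P').
\]
Here $\|X_{11}^\dagger\|\le(\frac34\sigma_K-2g/p)^{-1}\le2/\sigma_K$. As $\eta\le\sigma_K/10$, we get $\|E\|\le8\eta+18\eta^2/\sigma_K\le10\eta\le B_0g$.

(ii) Suppose first that $\Theta=\kappa$. If $g>\sigma_K/B_0$, take $A=0$ and $R=\Sigma V^T$. Otherwise take $A=U^T$ and $R=-U^TE$, and use (i).

Now let $\Theta=p^{-K}<\kappa$. Among the columns of $E_{I^c,J}$, choose a basis $J_0$ of their span with maximal volume. Then $|J_0|\le2K$, and by Cramer's rule each column is a combination of these with coefficients in $[-1,1]$. Let $\Gamma$ be the rows outside $I$ that are observed on all of $J_0$. Then $\|E_{\Gamma,J_0}\|\le g$, so
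\[
\|E_{\Gamma\cdot}\|\le2g/p+\sqrt{2Km}\,g .
\]
By (B) and (\ref{eqn:small}), $U_\Gamma^TU_\Gamma\succeq\frac14p^{2K}I$. Let $A$ be $U_\Gamma^\dagger$ padded with zero columns, and let $R=-AE$. Then $UAM=M$ and $\|A\|\le2p^{-K}$, and both bounds follow. $\square$

\subsection{A Lyapunov function}

Let $Q=I-VV^T$ and $Q'=I-UU^T$. We define
\[
\Phi=\|E\|^2+\frac6p\big(\|XQ\|_F^2+\|Q'X\|_F^2\big),\qquad
\cH=\max\{H(E)^2,\theta\Phi\},\qquad
\Psi=\cH+\omega\|G\|_F^2 .
\]
The three ingredients play different roles. The quantity $\Phi$ contracts when the error is spread out. The term $H(E)^2$ controls concentrated errors through (\ref{eqn:lev}), which is effective when $\tau$ is comparable to $g$. When $\tau$ is much smaller than $g$, the residual decreases. We treat them in this order.

\begin{proposition}
\label{thm:bulk}
$\theta\Phi^++\theta\tau^2/p\le\cH$.
\end{proposition}
{\it Proof:}
Let $\Xi=\cP_\Omega E-pE$ and $\xi=\|\Xi\|$, so that $Z-M=(1-p)E-\Xi$. We use the inequality $((1-p)b+c)^2\le(1-p)b^2+c^2/p$. Since $E^+=Z-M-S$, it gives
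\begin{equation}
\label{eqn:e}
\|E^+\|^2\le(1-p)\|E\|^2+2(\xi^2+\tau^2)/p .
\end{equation}
Let $\Pi$ project onto $u_1,\dots,u_{K+1}$. As $MQ=0$,
\[
\|\Pi ZQ\|_F\le(1-p)\|XQ\|_F+\sqrt{2K}\,\xi .
\]
Put $x_{K+1}=0$. By (\ref{eqn:rule}), $z_k^2-x_k^2\ge\tau^2/4$ for all $k\le K+1$. Also $\sum_{k\le K+1}\|Qv_k\|^2\ge1$, because $V$ has only $K$ columns. Therefore
\[
\|\Pi ZQ\|_F^2-\|X^+Q\|_F^2=\sum_{k\le K+1}(z_k^2-x_k^2)\|Qv_k\|^2\ge\tau^2/4,
\]
and so
\[
\|X^+Q\|_F^2+\tau^2/4\le(1-p)\|XQ\|_F^2+2K\xi^2/p .
\]
The same bound holds for $Q'X$. Adding both to (\ref{eqn:e}) with weight $6/p$ and using Proposition \ref{thm:noise},
\[
\Phi^++\tau^2/p\le(1-p)\Phi+26KL^2H(E)^2/p^2 .
\]
After multiplication by $\theta$, the right side is at most $(1-p)\cH+\frac p2\cH$. $\square$

\begin{proposition}
\label{thm:rows}
$\cH^+\le\cH-\theta\tau^2/16+19aB^2g^2$.
\end{proposition}
{\it Proof:}
We may assume $X\ne M$, so $\cH>0$. Proposition \ref{thm:bulk} gives the bound for $\theta\Phi^+$, and also shows that
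\begin{equation}
\label{eqn:aux}
\theta\tau^2\le p\cH,\qquad \|X^+Q\|^2\le p\cH/(6\theta).
\end{equation}
By symmetry it remains to bound $\|E_i^+\|^2$ for a row $i$. Computing $\|Z_i-M_i\|^2$ in two ways,
\[
\|E_i\|^2-\|G_i\|^2=\|E_i^+\|^2+\|S_i\|^2+2\Lambda_{ii}-2\langle M_i,S_i\rangle .
\]
To estimate the last term, take $A,R$ from Proposition \ref{thm:ident} and substitute $X=X^++S-G$:
\[
\langle M_i,S_i\rangle=U_iA\Lambda e_i+U_i\big(A(S-G)+R\big)S_i^T .
\]
By (\ref{eqn:lev}), $\|\Lambda e_i\|\le\tau\sqrt{\Lambda_{ii}}$. With (\ref{eqn:basic}) this gives
\[
2|\langle M_i,S_i\rangle|\le2\sqrt a\,Bg\big(\sqrt{\Lambda_{ii}}+3\|S_i\|\big)\le\Lambda_{ii}+\tfrac12\|S_i\|^2+19aB^2g^2 .
\]
Hence
\begin{equation}
\label{eqn:row}
\|E_i^+\|^2+\tfrac12\|S_i\|^2+\Lambda_{ii}\le\cH+19aB^2g^2 .
\end{equation}

If $\|E_i^+\|^2\le\cH/2$, the claim follows from (\ref{eqn:aux}). Otherwise write $E_i^+=w+X_i^+Q$, with $w$ in the row space of $M$. On the observed entries of the row we have $E^+_i=-S_i$, so (B) gives $\sqrt{p/2}\,\|w\|\le\|S_i\|+\|X_i^+Q\|$. Also $\|X_i^+Q\|^2\le\ell_i\|X^+Q\|^2$. Thus
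\[
\frac{p\cH}2\le p\|E_i^+\|^2\le4\|S_i\|^2+5\|X_i^+Q\|^2\le4\|S_i\|^2+\frac{5p\cH}{6\theta}\,\ell_i .
\]
Multiply by $\theta\tau^2/(p\cH)\le1$ and use (\ref{eqn:lev}):
\[
\theta\tau^2/2\le4\|S_i\|^2+\tfrac56\tau^2\ell_i\le8\big(\tfrac12\|S_i\|^2+\Lambda_{ii}\big).
\]
Substituting in (\ref{eqn:row}) completes the proof. $\square$

\begin{proposition}
\label{thm:res}
$\|G^+\|_F^2\le\|G\|_F^2-g^2/4+6K\tau^2$.
\end{proposition}
{\it Proof:}
Let $Z_{[K]}=\sum_{k\le K}z_ku_kv_k^T$, $D=Z-Z_{[K]}$ and $\Delta=Z_{[K]}-X$. By (\ref{eqn:basic}),
\[
\|G^+\|_F^2\le\|S\|_F^2\le\|D\|_F^2+K\tau^2 .
\]
We have $G=D+\Delta$, where $\|D\|=\tau$ and $\Delta$ has rank at most $2K$. So
\[
\|G\|_F^2\ge\|D\|_F^2+\|\Delta\|_F^2-2\sqrt{2K}\,\tau\|\Delta\|_F\ge\|D\|_F^2+\tfrac12\|\Delta\|_F^2-4K\tau^2 .
\]
Finally $g^2\le2\tau^2+2\|\Delta\|_F^2$. $\square$

\medskip
{\it Proof of Proposition \ref{thm:main}:}
Add $\omega$ times Proposition \ref{thm:res} to Proposition \ref{thm:rows}. The terms in $\tau^2$ cancel, and (\ref{eqn:small}) leaves
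\[
\Psi^+\le\Psi-\omega g^2/8 .
\]
The definitions give $\theta\|E\|^2\le\Psi\le2\|E\|^2$, and Proposition \ref{thm:ident}(i) gives $g\ge\min\{\sigma_K,\|E\|\}/B_0$. Therefore
\[
\Psi^+\le\Psi-\nu\min\{\sigma_K^2,\Psi\},\qquad \frac1\nu=\frac{16B_0^2}{\omega}=O\Big(\frac{K^5\log^2N}{p^6}\Big).
\]
After at most $\lceil2\|X^0-M\|^2/(\nu\sigma_K^2)\rceil$ steps we have $\Psi\le\sigma_K^2$. From then on each step multiplies $\Psi$ by at most $1-\nu$. Since $1/\theta\le N$ by (\ref{eqn:sample}), this proves (\ref{eqn:time}). $\square$

\section{Construction of the counterexamples}
\label{S:examples}

Let $d=Np$. We use the standard bound $\|W\|\le C\sqrt d$, which holds with probability tending to one when $d\ge C\log N$ \cite{bvh}.

Two of the examples have $M=\one\one^T$ and share a sign pattern. Barriers between sign patterns are a known obstacle for descent methods, see \cite{dai}. Let $\cR$ be the set of rows observed in column $1$. Split $\Omega$ into
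\[
\Omega_1=\cR\times\{1\},\qquad \Omega'=\Omega\cap(\cR^c\times\{j\ge2\}),\qquad \Omega''=\Omega\cap(\cR\times\{j\ge2\}).
\]
Call a rank-one matrix \emph{flipped} if it is positive on $\cR^c\times\{j\ge2\}$ and on $\Omega_1$, and negative elsewhere. For $y>0$, let $X(y)$ be the flipped matrix whose positive entries equal $1$, with entries $-y$ on $\cR\times\{j\ge2\}$ and $-1/y$ on $\cR^c\times\{1\}$.

\medskip
{\it Proof of Proposition \ref{thm:hard}(i):}
With probability tending to one, $\cR^c$ and $\Omega''$ are non-empty and $\Omega'$ is a connected bipartite graph on $\cR^c$ and $\{j\ge2\}$. Fix such an $\Omega$. Let $\cU_\epsilon$ be the set of flipped $X$ with $\|G\|_F^2<|\Omega''|+\epsilon$. It is relatively open and contains $X(y)$ for small $y$.

The following limits are uniform over $X\in\cU_\epsilon$ as $\epsilon\to0$. Each entry in $\Omega''$ contributes more than $1$ to $\|G\|_F^2$, so $X\to1$ on $\Omega'\cup\Omega_1$ and $X\to0$ on $\Omega''$. By connectivity, $X\to1$ on all of $\cR^c\times\{j\ge2\}$. The $2\times2$ minors then give $X\to-\infty$ on $\cR^c\times\{1\}$, while the other entries stay bounded.

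Since $\tau\le g$ is bounded, a flat rule acts as truncation for small $\epsilon$. Thus $\|G^+\|_F\le\|S\|_F\le\|G\|_F$ and $\|X^+-X\|_F\le2\|G\|_F$. So $X^+\to-\infty$ on $\cR^c\times\{1\}$ and is bounded elsewhere, and the minors give $X^+\to0$ on $\Omega''$. The bound on $G^+$ now forces $X^+\to1$ on $\Omega'\cup\Omega_1$. Hence $X^+$ is flipped, and $\cU_\epsilon$ is invariant for small $\epsilon$. Every flipped matrix is at distance at least $1$ from $M$. $\square$

\medskip
{\it Proof of Proposition \ref{thm:hard}(ii):}
Implied constants here depend only on $p$. Let $u,v$ be constant unit vectors of dimension $\lfloor N/2\rfloor$, and let $\beta$ be a large constant depending on $p$ and $\gamma$. Take $M$ block diagonal, with blocks
\[
M_1=\begin{pmatrix}\beta N^{-1/2}v^T\\ uv^T\end{pmatrix}
\]
and $M_2$, a constant matrix of norm $N^{-1/2}$. Then $\mu=O(\beta^2)$, $\sigma_2=N^{-1/2}$ and $\kappa=O(\sqrt N)$. We show that $X^n$ is always supported on the first block, which proves the claim.

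Within that block, call the rows after the first the lower part. Let $b^n$ be the first row of $Z^n$, and let $\cV$ be the span of $v$ and $b^0$. It is spanned by the indicators of the observed and unobserved entries of the first row. Let $T_0$ be the space of lower parts $uy^T+D$, where $y$ is arbitrary and the rows of $D$ lie in $\cV$. With probability tending to one:
\begin{itemize}
\item the component of $b^0$ orthogonal to $v$ has norm of order $\beta/\sqrt N$;
\item $\Xi=\cP_\Omega(uv^T)-p\,uv^T$ has norm $O(N^{-1/2})$;
\item $\|\cP_\Omega D\|_F^2\ge\frac p2\|D\|_F^2$ for all $D\in T_0$.
\end{itemize}
The last inequality holds on the tangent space of any fixed rank-two matrix of bounded coherence \cite[Theorem 4.1]{candesrecht}. Conditionally on the first row, $T_0$ lies in such a space.

Put $q=1-p$ and write the lower part of $X^n$ as $(1-q^n)uv^T+D^n$. The first block of $Z^n$ is then $Y+F$. Here $Y$ has first row $b^n$ and lower part $(1-q^{n+1})uv^T$, while $F$ has zero first row and lower part $q^n\Xi+\cP_{\Omega^c}D^n$. Set
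\[
f_n=2q^n\|\Xi\|+\|\cP_{\Omega^c}D^n\|_F\ \ge\ \|F\| .
\]
Together with the claim on the support, we prove by induction that
\begin{equation}
\label{eqn:ind}
f_{n+1}\le(1-p/8)f_n+2q^{n+1}\|\Xi\|,\qquad \|b^{n+1}-b^n\|\le f_n .
\end{equation}

Suppose these hold before step $n$. Summing them bounds $f_n$ and $\|b^n-b^0\|$ by $O(N^{-1/2})$, uniformly in $n$ and $\beta$. So for large $\beta$ the matrix $Y$ has rank two, $\sigma_2(Y)$ is of order $\beta/\sqrt N$, and its row space is within angle $O(1/\beta)$ of $\cV$. On the other hand, $\tau\le\max\{f_n,\|\cP_\Omega M_2\|\}=O(N^{-1/2})$. For large $\beta$ it follows that the two leading singular values belong to the first block and exceed $\gamma\tau$. Hence $X^{n+1}$ is the rank-two truncation $\widehat Y$ of $Y+F$. Its first row is within $\sigma_3(Y+F)\le f_n$ of $b^n$, which gives the second inequality in (\ref{eqn:ind}).

Let $T$ be the tangent space at $Y$. We use the standard expansion
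\[
\widehat Y-Y-\cP_TF=\cP_{T^\perp}\widehat Y-\cP_T(Y+F-\widehat Y).
\]
The singular subspaces of $Y$ and $\widehat Y$ are within angle $O(f_n/\sigma_2(Y))$, and $\|\widehat Y-Y\|\le2f_n$. So both terms on the right have norm $O(f_n^2/\sigma_2(Y))=O(f_n/\beta)$, and both have bounded rank. Replacing the row space of $Y$ by $\cV$ in $\cP_T$ costs another $O(f_n/\beta)$. Thus $D^{n+1}$ is within $O(f_n/\beta)$ in Frobenius norm of the projection of $F$ onto $T_0$, and this projection has Frobenius norm at most $f_n$. The third property above now gives
\[
\|\cP_{\Omega^c}D^{n+1}\|_F\le\big(1-p/4+O(1/\beta)\big)f_n,
\]
and the induction closes. $\square$

\medskip
{\it Proof of Proposition \ref{thm:sparse}:}
We choose an absolute constant $C_1$, then a small $\epsilon$, and then $c=\epsilon^{3/2}$ and a large $C$. Implied constants may depend on $C_1$ but not on $\epsilon$. With probability tending to one, $|\cR|$, all degrees in $\Omega'$, and all row degrees in $\Omega''$ lie in $(1\pm\epsilon)d$.

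Parametrize flipped matrices by $\log|X_{ij}|=t_{ij}=\phi_i+\psi_j$, with $\sum_{i\notin\cR}\phi_i=0$. The degree bounds and $\|W\|=O(\sqrt d)$ give
\begin{equation}
\label{eqn:poincare}
\sum_{\Omega'}t_{ij}^2\ge\frac d2\Big(\sum_{i\notin\cR}\phi_i^2+\sum_{j\ge2}\psi_j^2\Big).
\end{equation}
Let $f(t)=\frac12(1-e^t)^2$ for $t\ge-\frac12$, and extend it to the left by its quadratic Taylor polynomial at $-\frac12$. Then $f''\ge1/8$. For $\lambda\in[d/8,C_1d]$ consider
\[
F_\lambda=\sum_{\Omega'\cup\Omega_1}f(t_{ij})+\sum_{\Omega''}\big(e^{t_{ij}}+\tfrac12e^{2t_{ij}}\big)+\lambda\log(\|X\|/N).
\]
Here $\log\|X\|=\frac12\log\sum_ie^{2\phi_i}+\frac12\log\sum_je^{2\psi_j}$ is convex. Since $\Omega$ is connected, $F_\lambda$ is strictly convex.

Let $\bar t$ be the mean of $t_{ij}$ on $\Omega'$. We have
\[
(1+\epsilon)d\,\|X\|\ge\langle\one_{\Omega'},X\rangle\ge|\Omega'|e^{\bar t},
\]
so $\log(\|X\|/N)\ge\bar t-O(\epsilon)$. As $\lambda\bar t\ge-\frac1{32}\sum_{\Omega'}t_{ij}^2-8\lambda^2/|\Omega'|$, we obtain
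\begin{equation}
\label{eqn:lower}
F_\lambda\ge\frac1{32}\sum_{\Omega'\cup\Omega_1}t_{ij}^2+\sum_{\Omega''}e^{t_{ij}}-O(\epsilon d).
\end{equation}
On a sublevel set, (\ref{eqn:poincare}) and (\ref{eqn:lower}) bound every $t_{ij}$ on the positive entries and bound $\psi_1$ from below. The term $\log\|X\|$ bounds $\psi_1$ from above. Hence $F_\lambda$ has a unique minimizer $X_\lambda$, which is continuous in $\lambda$.

The test matrix $X(\epsilon/d)$ gives $\min F_\lambda=O(\epsilon d)$, because $d^2/(\epsilon^2N)\le\epsilon$. So at $X_\lambda$ both sums in (\ref{eqn:lower}) are $O(\epsilon d)$. By (\ref{eqn:poincare}), $\phi_i$ and $\psi_j$ are $O(\sqrt\epsilon)$ for $i\notin\cR$ and $j\ge2$. At least half the rows of $\cR$ have $|t_{i1}|\le1$, and the bound on the second sum then gives $e^{-\psi_1}=O(\epsilon/d)$. For $i\in\cR$, stationarity in $\phi_i$ reads
\[
f'(t_{i1})+\sum_{j:(i,j)\in\Omega''}\big(e^{t_{ij}}+e^{2t_{ij}}\big)+\lambda\frac{\|X_i\|^2}{\|X\|^2}=0 .
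\]
This forces $t_{i1}<0$. The last two terms are then $O(\epsilon)$, so $|t_{i1}|=O(\epsilon)$.

The extension of $f$ is therefore inactive, and $X_\lambda=xuv^T$ is a critical point of $\frac12\|G\|_F^2+\lambda\log\|X\|$ among rank-one matrices. This means that
\[
Gv=(\lambda/x)u,\qquad G^Tu=(\lambda/x)v,
\]
and we also have $x\ge N/2$. On $\Omega''$ the entries of $G$ lie in $[1,2]$, and the rest of $G$ has squared Frobenius norm $O(\epsilon d)$. Since $\|\one_{\Omega''}\|\le\|W\|+p\sqrt{2dN}$, we get $d/2\le\|G\|^2\le4C_1d$ for a suitable absolute $C_1$ and small $\epsilon$.

In particular $\lambda/x<\|G\|<x$. So $Z=X_\lambda+G$ has leading singular pair $(u,v)$, with $z_1=x+\lambda/x$ and $\tau=\|G\|$. The continuous map $\lambda\mapsto\tau^2/4$ sends $[d/8,C_1d]$ into itself and thus has a fixed point. For that $\lambda$, $x$ is the larger root of $x+\tau^2/(4x)=z_1$, which is $\cL(z_1)$. Hence the flipped matrix $X_\lambda$ is a fixed point of SVLT. $\square$

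\begin{thebibliography}{99}

\bibitem{srebro} N. Srebro and T. Jaakkola, ``Weighted low-rank approximations,'' in {\em ICML}, 2003.

\bibitem{softimpute} R. Mazumder, T. Hastie, and R. Tibshirani, ``Spectral regularization algorithms for learning large incomplete matrices,'' {\em J. Mach. Learn. Res.}, 2010.

\bibitem{ilt} D. Malioutov and A. Aravkin, ``Iterative log thresholding,'' arXiv:1312.1522, 2013.

\bibitem{fazel} M. Fazel, H. Hindi, and S. Boyd, ``Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices,'' in {\em American Control Conf.}, 2003.

\bibitem{cwb} E. Cand\`es, M. Wakin, and S. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' {\em J. Fourier Anal. Appl.}, 2008.

\bibitem{hariri} E. Hariri, ``Optimal matrix completion,'' arXiv:2611.40571, 2026.

\bibitem{yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.

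\bibitem{liubarber} H. Liu and R. F. Barber, ``Between hard and soft thresholding: optimal iterative thresholding algorithms,'' arXiv:1804.08841, 2018.

\bibitem{josse} J. Josse and F. Husson, ``Handling missing values in exploratory multivariate data analysis methods,'' {\em J. Soc. Fran\c caise de Statistique}, 2012.

\bibitem{cho} J. Cho, D. Kim, and K. Rohe, ``Intelligent initialization and adaptive thresholding for iterative matrix completion,'' arXiv:1605.02138, 2016.

\bibitem{msw} R. Mazumder, D. Saldana, and H. Weng, ``Matrix completion with nonconvex regularization: spectral operators and scalable algorithms,'' arXiv:1801.08227, 2018.

\bibitem{dingchen} L. Ding and Y. Chen, ``Leave-one-out approach for matrix completion: primal and dual analysis,'' {\em IEEE Trans. Inf. Theory}, 2020.

\bibitem{mwcc} C. Ma, K. Wang, Y. Chi, and Y. Chen, ``Implicit regularization in nonconvex statistical estimation,'' {\em Found. Comput. Math.}, 2020.

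\bibitem{jain} P. Jain and P. Netrapalli, ``Fast exact matrix completion with finite samples,'' in {\em COLT}, 2015.

\bibitem{glm} R. Ge, J. D. Lee, and T. Ma, ``Matrix completion has no spurious local minimum,'' in {\em NIPS}, 2016.

\bibitem{gjz} R. Ge, C. Jin, and Y. Zheng, ``No spurious local minima in nonconvex low rank problems: a unified geometric analysis,'' in {\em ICML}, 2017.

\bibitem{tropp} J. Tropp, ``User-friendly tail bounds for sums of random matrices,'' {\em Found. Comput. Math.}, 2012.

\bibitem{kelner} J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian, ``Matrix completion in almost-verification time,'' in {\em FOCS}, 2023.

\bibitem{bvh} A. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' {\em Ann. Probab.}, 2016.

\bibitem{dai} W. Dai, O. Milenkovic, and E. Kerman, ``Subspace evolution and transfer (SET) for low-rank matrix completion,'' {\em IEEE Trans. Signal Process.}, 2011.

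\bibitem{candesrecht} E. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' {\em Found. Comput. Math.}, 2009.

\end{thebibliography}

\end{document}
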